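# Limits on the order of directed links in identifiable diffusively coupled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed network is a physical network with symmetric couplings to which directed links, such as controllers, have been added. Kivits and Van den Hof gave conditions for identifying such networks with one excitation signal. We determine how far the order of the links can be raised. All $L$ nodes are measured, the network and its links are stable, the links into a node share a denominator, and the noise model is unrestricted.

Our lower bound holds for every topology. Let the physical part have order $n$, and let a single controller of order $m\ge n$ read $J$ nodes. Then no model is even locally identifiable unless the number of excitation signals, entering through constant gains, exceeds $J-n(L-J)/(m+1-n)$.

We also give exact conditions for controllable models with all couplings free, a diagonal leading coefficient, and known excited nodes. Here the links have known locations and orders, no two are opposite, orders do not decrease along links, and each controller leaves some excited, uncontrolled node unread. One explicit integer per controller decides whether almost every model is globally identifiable. For controllers of equal order, the same integers decide whether almost every physical network is identifiable with every admissible controller. In that case linear equations recover the couplings and links.

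*Key words:* System identification; Dynamic networks; Diffusive couplings; Identifiability; Lower bounds.

## 1 Introduction

Identifiability of a dynamic network depends on how much excitation is available and on how much structure is known. For directed networks of transfer functions, it is governed by rank conditions and vertex-disjoint paths [4,5]. Local and global generic identifiability can differ in such networks [6]. Physical networks have more structure, because their couplings are symmetric polynomials. For these, a single excitation signal can suffice [2], and partial instrumentation has been studied in [3].

Kivits and Van den Hof [1] added directed links to the symmetric model. Their identifiability conditions still ask for only one excitation signal. They also include a diagonality condition, which typically keeps the order of the links below that of the nodes. This excludes a general first-order controller on a resistor-capacitor circuit and a general second-order controller on a mass-spring-damper system.

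The objective of this paper is to find out how much of this restriction is necessary. For a controller that reads one node, it can generically be removed, except in the smallest networks. For a controller that reads $L-2$ nodes, one additional order raises the number of required excitation signals from one to at least $L-2n-1$. We give the exact boundary between these extremes for the model sets of Section 5.

Order conditions are classical in closed-loop identification, where a complex controller can replace excitation [7,8]. Here the controller is itself unknown, and its complexity can prevent its identification. Our tools are unimodular equivalence of polynomial models [9,10], degree arguments for minimal bases [11], and parity relations [12]. Lemma 12 is a structured counterpart of the generic full rank of Sylvester matrices [13]. To our knowledge, the lower bound and the thresholds are new.

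Section 2 gives an example and Section 3 defines the models. Section 4 contains the lower bound and Section 5 the exact conditions. Section 6 presents an algorithm. Sections 7 and 8 discuss the scope and conclude. Longer proofs are in the appendices.

We write $x=q^{-1}$ for the delay. A rational matrix is *stable* if it has no poles in $|x|\le1$. The $k$th row of $A$ is $A_k$, its entries are $a_{kj}$, and $\mathbf e_k$ is the $k$th unit row. The degree of a rational function is its numerator degree minus its denominator degree, with $\deg0=-\infty$. The degree of a row or matrix is the largest degree of an entry.

## 2 A controlled physical network

Take three unit capacitors, joined pairwise by unit conductances and grounded through conductances $1,1,2$. Backward differences with unit step give

$$
A=\begin{bmatrix}4-x&-1&-1\\-1&4-x&-1\\-1&-1&5-x\end{bmatrix}.
$$

Excite node 1, and add the controller $G_{32}=2/(7-x)$ from node 2 to node 3. Without noise, nodes 2 and 3 obey

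$$
-w_1+(4-x)w_2-w_3=0,\qquad (7-x)\big[-w_1-w_2+(5-x)w_3\big]=2w_2 .
$$

Subtracting the first equation from the second gives

$$
(6-x)\big[-w_1-w_2+(6-x)w_3\big]=(7-x)w_2 .
$$

This is the equation of node 3 in a different circuit, with ground conductance $3$ and controller $(7-x)/(6-x)$. Both circuits are stable by diagonal dominance, and they respond identically to every excitation. The controller has enough memory to absorb the physical equation of another node. The rest of the paper determines when this happens.

## 3 Network models

We use the model of [1], with its row-wise factorisation of the directed dynamics, and take the links to be stable.

**Definition 1 (Mixed network model).** A model $M=(A,B,G,F,\Lambda)$ relates $L$ measured node signals $w$ to $K$ excitation signals $r$ through

$$
Aw=Br+Gw+Fe,
$$

where:

1. $A$ is a symmetric polynomial matrix of degree at most $n$, with $n\ge1$, and $B$ is polynomial of degree at most $n_b$.
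2. $G=D^{-1}N$, with $D=\operatorname{diag}(d_k)$ and $d_k(0)=1$. The polynomial $d_k$ and the polynomial row $N_k$ have degree at most $m_k$. The row $N_k$ vanishes outside a set $\mathcal J_k\not\ni k$, and $m_k=0$ if $\mathcal J_k$ is empty.
3. $A^{-1}$, $D^{-1}$, and $(A-G)^{-1}$ are stable.
4. $F$ is rational, stable, and stably invertible, with $F(0)=I$. The white noise $e$ has covariance $\Lambda\succ0$.

Node $k$ is *controlled* if $\mathcal J_k\neq\emptyset$. Its *controller* $G_k$ *reads* the $J_k=|\mathcal J_k|$ nodes in $\mathcal J_k$. Put

$$
\Upsilon=A-G,\qquad P=DA-N,\qquad Q=DB,\qquad T=\Upsilon^{-1}B=P^{-1}Q .
$$

**Definition 2 (Identifiability [4]).** Two models are *equivalent* if they have the same $T$ and the same spectrum of $\Upsilon^{-1}Fe$. A model is *identifiable* in a model set if no other member is equivalent to it. It is *locally identifiable* if this holds among the members whose coefficients of $A,B,D,N$ are sufficiently close to its own.

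## 4 A lower bound on the excitation

Fix a controlled node $i$. Let $\Upsilon^{(i)}$ be $\Upsilon$ with row $i$ replaced by $A_i$, so that the loop at node $i$ is open. For a row $v$, we always write $y=v\Upsilon^{(i)}$.

**Definition 3 (Relation).** A polynomial row $v$ is a *relation at node $i$* if:

1. $\deg v_i\le m_i-n$, and for $k\ne i$, $v_k=\phi_kd_k$ with $\phi_k$ a polynomial of degree at most $m_i-n-m_k$.
2. $vB=0$.
3. $y_k=0$ for $k\notin\mathcal J_i\cup\{i\}$.

The relations form a real vector space $\mathcal K_i$, which does not depend on $G_i$. The row $y=v_iA_i+\sum_{k\ne i}\phi_kP_k$ is polynomial of degree at most $m_i$. A controller can absorb a relation when

$$
y_i=\delta\,(d_i-v_i)\qquad\text{for some }\delta\in\mathbb R. \tag{1}
$$

**Lemma 4 (Exchange).** Let $0\ne v\in\mathcal K_i$ satisfy (1). Replace $a_{ii}$, $d_i$, and $N_{ij}$, $j\in\mathcal J_i$, by

$$
a'_{ii}=a_{ii}+\delta,\qquad d'=d_i-v_i,\qquad N'_{ij}=N_{ij}-y_j .
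$$

Suppose that $d'$ and $\det A'$ have no zeros in $|x|\le1$. After $d'$ and $N_i'$ are divided by $d'(0)$, these data and a suitable noise model define a model $M'\neq M$ equivalent to $M$. Moreover, $[P'\ Q']$ is a unimodular left multiple of $[P\ Q]$.

*Proof.* By (1) and $vB=0$,

$$
d'(A_i+\delta\mathbf e_i)-N_i'=P_i+\sum_{k\ne i}\phi_kP_k,\qquad d'B_i=Q_i+\sum_{k\ne i}\phi_kQ_k .
$$

This is a unimodular row operation, so $T'=T$. Dividing by $d'$ gives $\Upsilon'=U\Upsilon$, where

$$
U=I+\mathbf e_i^\top v/d'\ne I,\qquad U^{-1}=I-\mathbf e_i^\top v/d_i .
$$

Both matrices are stable, and hence so is $\Upsilon'^{-1}$. The choice $F'=UFU(0)^{-1}$ and $\Lambda'=U(0)\Lambda U(0)^\top$ preserves the noise spectrum. ∎

**Theorem 1 (Lower bound).** Let $M$ be any model of Definition 1. Suppose that a controlled node $i$ has $h:=m_i+1-n\ge1$ and

$$
J_i(m_i+1)\ \ge\ nL+K(h+n_b)+\sum_{k\ne i}\min(m_k,h). \tag{2}
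$$

Then there are equivalent models $M'\ne M$ arbitrarily close to $M$. They obey the same degree bounds and use the same sets $\mathcal J_k$. They differ from $M$ only in $G_i$, the constant term of $a_{ii}$, and the noise model.

*Proof.* See Appendix A. ∎

The left side of (2) counts the numerator coefficients of the controller. The theorem needs no genericity, and it applies even when $B$ and all couplings between nodes are known.

For a single controller of order $m\ge n$ that reads $J$ nodes, and constant $B$, local identifiability therefore requires

$$
K>J-\frac{n(L-J)}{m+1-n}.
$$

For $J=L-2$ and $m=n$, this gives $K\ge L-2n-1$. For $m=n-1$, Theorem 2 shows that one excitation signal at the remaining node generically suffices.

## 5 Network identifiability

### 5.1 Model set

**Definition 5 (Model set).** Fix $L$, $n$, the sets $\mathcal J_k$ (not all empty), the orders $m_k$, and a set $\mathcal R$ of excited nodes. The known matrix $B$ has columns $\mathbf e_k^\top$, $k\in\mathcal R$. Assume that:

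1. If $j\in\mathcal J_i$, then $i\notin\mathcal J_j$ and $m_j\le m_i$.
2. For each controlled node $i$, there is an excited, uncontrolled node $\rho(i)\notin\mathcal J_i$.

The set $\mathcal M$ consists of all models with these data for which:

3. $\deg a_{kk}=n$, $\deg a_{jk}<n$ for $j\ne k$, and $\deg d_k=m_k$.
4. $[P\ Q]$ has full row rank at every $x\in\mathbb C$.

The exclusion of opposite links is taken from [1]. The order condition is automatic if all controllers have the same order, or if no controller reads a controlled node. For a mechanical system, Condition (3) gives each node a mass. Condition (4) is controllability.

"Almost every" refers to Lebesgue measure on the free coefficients of $A,D,N$, with the noise model arbitrary. As in [1], these coefficients have no sign constraints.

The diagonality condition of [1, Section 5.3] requires, for each node, a coefficient column of $A-N$ or $B$ that is supported on that node alone. It fails in $\mathcal M$ as soon as a controller of order $m_i\ge n$ reads a node that is neither excited nor controlled.

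### 5.2 Equivalent models

The exchange equation (1) turns out to be the only source of ambiguity.

**Proposition 6 (Equivalent models).** Let $M\in\mathcal M$ satisfy:

1. The nonzero couplings between uncontrolled nodes form a connected graph on those nodes.
2. $\deg a_{i\rho(i)}=n-1$ for each controlled node $i$.

If $M'\in\mathcal M$ is equivalent to $M$, then $A'-A$ is constant and diagonal, and is supported on the controlled, unexcited nodes. If also $M'\ne M$, then (1) has a solution $0\ne v\in\mathcal K_i$ at some controlled node $i$.

*Proof.* See Appendix B. ∎

Both conditions hold for almost every $A$. Under them, the couplings between nodes are identifiable at every controller order.

### 5.3 Exact thresholds

For a controlled node $i$ with $m_i\ge n$, let $h_{ik}=m_i+1-n$ if $k\in\mathcal J_i\cup\{i\}$, and $h_{ik}=m_i-n$ otherwise. Define

$$
\nu_i=(J_i+1)(m_i+1)-nL-\sum_{k\in\mathcal R}h_{ik}-\sum_{k\notin\mathcal R\cup\{i\}}\min(m_k,h_{ik}). \tag{3}
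$$

**Theorem 2 (Network identifiability).** Consider $\mathcal M$ of Definition 5, and let $i$ range over the controlled nodes with $m_i\ge n$.

1. If $\nu_i>m_i$ for some $i$, then no model in $\mathcal M$ is locally identifiable.
2. Almost every model in $\mathcal M$ is identifiable if and only if
$$
\nu_i<m_i\ \text{ for all } i\notin\mathcal R,\qquad \nu_i\le m_i\ \text{ for all } i\in\mathcal R. \tag{4}
$$
3. Suppose that all controllers have the same order. There is a null set of matrices $A$ outside which every model in $\mathcal M$ is identifiable if and only if
$$
\nu_i\le0\ \text{ for all } i\notin\mathcal R,\qquad \nu_i\le m_i\ \text{ for all } i\in\mathcal R. \tag{5}
$$

*Proof.* See Appendix C. ∎

Statement (3) of the theorem matters because controllers are designed, and so need not be generic. Formula (3) also shows that another controller of sufficiently high order helps node $i$ exactly as much as an excitation signal at the same place.

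Theorem 1 is nearly attained. Take one controller, with $J\le L-2$ and $m\ge n$, and excite $\rho(i)$ and $K-1$ of the nodes that it reads. Then (4) becomes $J(m+1)\le nL+Kh-3$. Theorem 1 rules out $J(m+1)\ge nL+Kh$ for every network and every constant $B$.

**Example 7 (One controller and one excitation signal).** Here $\nu_i=J(m+1)-n(L-1)+1$. For ten masses, so that $L=10$ and $n=2$, the diagonality condition allows $m\le1$. Theorem 2 gives the following ranges.

| Nodes read | Every controller, almost every $A$ | Almost every model | No model identifiable |
|---|---|---|---|
| $J=1$ | $m\le16$ | all $m$ | never |
| $J=2$ | $m\le7$ | $m\le14$ | $m\ge16$ |
| $J=3$ | $m\le4$ | $m\le6$ | $m\ge8$ |
| $J=8$ | $m\le1$ | $m\le1$ | $m\ge2$ |

The circuit of Section 2 lies on the boundary $\nu_i=m=1$.

## 6 Network identification algorithm

The algorithm of [1] multiplies the whole model by a common denominator $d_G$. It then treats $\breve A=d_GA$ as a free symmetric polynomial matrix. If all couplings are free, this relaxation is ambiguous once $\deg d_G\ge n$ and some node $k$ is neither excited nor controlled.

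Indeed, $A_kT=0$. Hence $\breve A+tA_k^\top A_k$ respects the degree bounds and gives the same $T$ for small $t$. The noise spectrum is matched as in Lemma 4, with $U=I+tA_k^\top\mathbf e_k/d_G$.

Clearing denominators one row at a time avoids this loss. For a controlled node $i$, let $\mathcal H_i$ be the set of other controlled nodes of order at least $m_i$. Let $\mathcal E_i$ be the set of nodes outside $\mathcal H_i\cup\{i\}$. Given $a_{ik}$ for $k\in\mathcal E_i$, consider the following linear conditions on a polynomial $d'$ of degree $m_i$ and a polynomial row $p$:

$$
\begin{aligned}
&pT=d'B_i,\qquad \deg p_i\le m_i+n,\qquad \deg p_k<m_i+n\quad(k\ne i),\\
&p_k=d'a_{ik}\quad(k\in\mathcal E_i\setminus\mathcal J_i),\qquad
\deg(p_k-d'a_{ik})\le m_i\quad(k\in\mathcal E_i\cap\mathcal J_i).
\end{aligned} \tag{6}
$$

The true pair $(d_i,P_i)$ satisfies them.

**Algorithm 8 (Row-wise recovery).** Given $T$:

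1. Solve $A_kT=B_k$ jointly for the uncontrolled nodes $k$, imposing symmetry and the degree bounds.
2. Visit the controlled nodes $i$ in order of increasing $m_i$. Take any solution of (6) in which $d'$ has leading coefficient one. For $k\in\mathcal H_i\setminus\mathcal J_i$, and for $k=i$ if $i\in\mathcal R$, set $a_{ik}=a_{ki}$ equal to the polynomial quotient of $p_k$ by $d'$.
3. For each controlled node $i$, solve (6) again with the additional equations $p_k=d'a_{ik}$ for those $k$. Set $a_{ii}=p_i/d'$ and $G_{ij}=a_{ij}-p_j/d'$ for $j\in\mathcal J_i$.

**Proposition 9 (Exact recovery).** Under (5), Algorithm 8 returns $A$ and $G$ for almost every model in $\mathcal M$. If the controllers have equal orders, it does so for every model in $\mathcal M$ whose $A$ lies outside a null set.

*Proof.* See Appendix D. ∎

By Theorem 2, no method can give the second guarantee beyond (5).

## 7 Discussion

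The negative results use the freedom in the noise model. They persist for the finite-dimensional family $F=D^{-1}C$, with $C$ polynomial and $\deg C_k\le m_k+n_c$, because the row operation of Lemma 4 preserves these bounds. They need not persist if the noise is known to be white, or if each link has its own low-order denominator.

Theorem 1 and the first statement of Theorem 2 cover sparse networks. The other two statements allow exceptional $A$, which may include sparse networks. We leave open the exact thresholds for a prescribed sparse topology and for orders that decrease along a link. We also do not analyse Algorithm 8 on finite data.

Our proofs do not use the identifiability proposition of [1, Section 5.3], which needs an additional hypothesis even for static links. To see this, take $L=2$, $n=1$, $B=\mathbf e_1^\top$, a nonzero constant coupling $a_{12}$, and a constant link $G_{12}=g$. With a diagonal, nonsingular leading coefficient of $A$, all six conditions there hold. However, the change

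$$
(a_{12},a_{22},g)\mapsto(\lambda a_{12},\ \lambda a_{22},\ g+(\lambda-1)a_{12})
$$

only scales the unexcited row of $\Upsilon$. For $\lambda$ near one, it gives an equivalent model. Definition 5 and the conditions of Proposition 6 exclude such scalings.

## 8 Conclusions

With an unrestricted noise model, directed links of high order can require additional excitation signals, whatever the topology of the physical network. For the model sets of Definition 5, the integers (3) give the exact limit for almost every model. For equal orders they also give the exact limit for every controller on almost every physical network, and a linear algorithm reaches that limit.

## Appendix A. Proof of Theorem 1

**Lemma 10 (Many relations).** If $\dim\mathcal K_i\ge m_i+1$, then (1) has arbitrarily small solutions $(v,\delta)$ with $v\ne0$.

*Proof.* If a nonzero relation $v$ has $y_i=0$, take $(tv,0)$ with $t$ small. Otherwise, $v\mapsto y_i$ is a bijection from $\mathcal K_i$ onto the polynomials of degree at most $m_i$. So is $v\mapsto y_i+\delta v_i$ for small $\delta$. For $\delta\ne0$, the preimage of $\delta d_i$ is nonzero and solves (1). It tends to zero with $\delta$. ∎

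*Proof of Theorem 1.* Condition (1) of Definition 3 leaves $Lh-\sum_{k\ne i}\min(m_k,h)$ free coefficients. Condition (2) imposes at most $K(h+n_b)$ linear equations, and Condition (3) at most $(L-1-J_i)(m_i+1)$. Therefore

$$
\dim\mathcal K_i\ge(J_i+1)(m_i+1)-nL-K(h+n_b)-\sum_{k\ne i}\min(m_k,h)\ge m_i+1 .
$$

Apply Lemma 10. For a sufficiently small solution, $d'$ and $\det A'$ have no zeros in the closed unit disc, so Lemma 4 applies. ∎

## Appendix B. Proof of Proposition 6

We use two facts about $M\in\mathcal M$.

*Coprimeness.* A polynomial matrix with full row rank at every complex point has a polynomial right inverse [9]. If polynomial rows $p,b$ satisfy $pT=b$, then $[p\ b]=pP^{-1}[P\ Q]$, so $pP^{-1}$ is polynomial. With $z=pP^{-1}D$, we obtain

$$
p=z\Upsilon,\qquad b=zB,\qquad d_k\mid z_k\ \text{ for all }k. \tag{7}
$$

*Degree rule.* In $\Upsilon$ and $\Upsilon^{(i)}$, the diagonal entries have degree $n$ and all other entries have lower degree. Multiplying a nonzero row by either matrix thus raises its degree by exactly $n$. It also preserves the set of positions at which the degree is attained.

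**Lemma 11 (Solutions of the linear equations).** Assume the conditions of Proposition 6.

1. Step 1 of Algorithm 8 has only the true solution.
2. Let $(d',p)$ solve (6) for the true $a_{ik}$, with $\deg d'=m_i$. After scaling $(d',p)$ by a nonzero constant,
$$
d'=d_i-v_i,\qquad p=d'A_i-N_i+y, \tag{8}
$$
where $v$ satisfies Conditions (1) and (2) of Definition 3. Moreover, $\deg y_k<m_i$ for $k\in\mathcal H_i\cup\mathcal R$.

*Proof.* (1) Let the rows $A_k'$ solve Step 1. By (7) and the degree rule, $A'_k=\sigma_kA_k$ and $B_k=\sigma_kB_k$ for constants $\sigma_k$. Symmetry gives $\sigma_j=\sigma_k$ whenever two uncontrolled nodes are coupled. Connectivity makes all these constants equal, and an excited, uncontrolled node makes them one.

(2) Write $m=m_i$ and take $z$ from (7), with $b=d'B_i$. The degree rule gives $\deg z_i\le m$ and $\deg z_k<m$ for $k\ne i$. By divisibility, $z_k=0$ on $\mathcal H_i$ and $z_i=\sigma d_i$ for a constant $\sigma$. Put $v=z-d'\mathbf e_i$. Then $vB=0$ and

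$$
y=p+\sigma N_i-d'A_i .
$$

By (6), $\deg y_k\le m$ on $\mathcal E_i$, and $y_\rho=0$ for $\rho=\rho(i)$.

Suppose that $\deg y>m$. This degree is not attained on $\mathcal E_i$. By the degree rule, it is not attained on $\mathcal H_i$ either, since $v$ vanishes there. Hence $\deg v_i>\deg v_k$ for all $k\ne i$. Since $v_\rho=0$,

$$
y_\rho=v_ia_{i\rho}+\sum_{k\ne i,\rho}v_k\Upsilon_{k\rho}.
$$

The first term has degree $\deg v_i+n-1$ and the others have lower degree. This contradicts $y_\rho=0$.

Thus $\deg y\le m$ and $\deg v\le m-n$. In particular, $v_i=\sigma d_i-d'$ has degree below $m$. So $\sigma\ne0$, and scaling makes $\sigma=1$. Finally, $v$ vanishes on $\mathcal H_i\cup\mathcal R$, and $v_k=0$ implies $\deg y_k\le\deg v+n-1<m$. ∎

*Proof of Proposition 6.* By Lemma 11(1), the uncontrolled rows of $A'$ and $A$ agree. Visit the controlled nodes in order of increasing $m_i$, and suppose that $a'_{ik}=a_{ik}$ for $k\in\mathcal E_i$. Then $(d_i',P_i')$ solves (6), and (8) gives

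$$
y_k=d'(a'_{ik}-a_{ik})\qquad(k\notin\mathcal J_i).
$$

For $k\in\mathcal H_i\setminus\mathcal J_i$, the bound $\deg y_k<m_i$ forces $y_k=0$ and $a'_{ik}=a_{ik}$. Hence $v\in\mathcal K_i$. For $k=i$, the bound $\deg y_i\le m_i$ shows that $\delta=a'_{ii}-a_{ii}$ is constant, so (1) holds. If $i\in\mathcal R$, then $\deg y_i<m_i$ and $\delta=0$.

The supposition holds at every step. Indeed, if $k$ is controlled and $m_k<m_i$, then $i\in\mathcal H_k\setminus\mathcal J_k$ by Definition 5, so $a_{ki}$ has already been treated. The coupling between two controlled nodes of equal order is treated at one of them, because opposite links are excluded. This proves the claim on $A'-A$.

If $v=0$ at every controlled node, then $A'=A$ and $G'=G$. The spectra of $Fe$ and $F'e'$ then agree. Uniqueness of the monic, stable, and stably invertible spectral factor [14] gives $M'=M$. ∎

## Appendix C. Proof of Theorem 2

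A *candidate* is a triple $(A,D,N)$ with the symmetry, supports, normalisation, and degrees required in $\mathcal M$. It need not be stable or controllable. It is *admissible* if it satisfies Condition (4) of Definition 5 and $\det A(0)\det P(0)\ne0$. All parameter sets below are semialgebraic, and hence measurable.

**Lemma 12 (Dimensions).** Let $i$ be controlled, with $m=m_i\ge n$ and $h=m+1-n$. Each space below has dimension at least $t$ for every candidate, and dimension $\max(t,0)$ for almost every candidate.

1. The space $\mathcal K_i$, with $t=\nu_i$.
2. For $i\in\mathcal R$, its subspace $y_i=0$, with $t=\nu_i-m$.
3. For $i\notin\mathcal R$, its subspace $v_i=0$, with $t=\nu_i-h$.
4. For $i\notin\mathcal R$, each of its subspaces $y_i(0)=0$ and $\deg y_i<m$, with $t=\nu_i-1$.
5. For $i\notin\mathcal R$, its subspace $\deg y_i\le0$, with $t=\nu_i-m$.

*Proof.* Put $S=\mathcal J_i\cup\{i\}$ and $W=\mathcal R$. For item 2 remove $i$ from $S$, and for item 3 add $i$ to $W$. Let $h_k=h$ on $S$ and $h_k=h-1$ elsewhere. Let $\mu_k=m_k$ for $k\ne i$, and $\mu_i=0$.

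In items 1–3, the space consists of the rows $v$ of degree below $h$ such that $v$ vanishes on $W$, $d_k\mid v_k$ for $k\ne i$, and $y$ vanishes outside $S$. In each of these items,

$$
t=|S|(m+1)-nL-\sum_{k\in W}h_k-\sum_{k\notin W}\min(\mu_k,h_k). \tag{9}
$$

Items 4 and 5 add $1$ and $m$ linear equations, respectively, and lower $t$ accordingly.

*Lower bound.* For $k\notin S$, the coefficient of $x^m$ in $y_k$ vanishes exactly when $\deg v_k<h-1$. We may therefore impose $\deg v_k<h_k$ for all $k$. This leaves $\sum_{k\notin W}(h_k-\min(\mu_k,h_k))$ unknowns and $m(L-|S|)$ equations. Their difference is (9).

*Upper bound.* The equations depend polynomially on the parameters, so their rank is maximal almost everywhere. It suffices to attain the bound at one candidate. We take $N=0$, so that $y=vA$.

We allow $W$ to be enlarged by nodes other than $i$, and allow arbitrary degrees $\mu_k=\deg d_k$ for $k\ne i$. We prove the bound for almost every $A$ and almost all real roots of the $d_k$, by induction on $\sum_{k\notin W}\mu_k$.

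*Base case, items 1–3.* Suppose that this sum is zero. Again one $A$ suffices. Put

$$
X=S\setminus W,\qquad Y=\{1,\dots,L\}\setminus(S\cup W),\qquad Z=W\setminus S .
$$

With $c=|X|-|Z|$ and $\omega=n|Y|+(n-1)|Z|$, expression (9) equals $ch-\omega$. The row $v$ is supported on $X\cup Y$, and the equations are $y_k=0$ for $k\in Y\cup Z$. If $c<0$, discard the equations of $-c$ nodes of $Z$; the construction for $c=0$ then gives the zero space. So let $c\ge0$.

Choose an injection $\tau:Z\to X$, set $\tau(k)=k$ on $Y$, and list $X\setminus\tau(Z)$ as $j_0,\dots,j_{c-1}$. Choose polynomials $\chi_k$ of degree $n$ for $k\in Y$ and of degree $n-1$ for $k\in Z$, such that $\Omega=\prod_k\chi_k$ has $\omega$ distinct nonzero real roots. For $k\in Y\cup Z$, set

$$
a_{\tau(k),k}=\chi_k,\qquad a_{j_s,k}=x^{sh}\bmod\chi_k\quad(0\le s<c).
$$

Set the other entries in rows $X\cup Y$ and columns $Y\cup Z$ to zero. The $Y\times Y$ block is diagonal, so these entries extend to a symmetric $A$ with the required degrees.

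The entries $v_{j_s}$ correspond bijectively to the polynomials $\pi=\sum_sx^{sh}v_{j_s}$ of degree below $ch$. The equation $y_k=0$ reads

$$
v_{\tau(k)}\chi_k+\sum_sv_{j_s}a_{j_s,k}=0 .
$$

It has a polynomial solution $v_{\tau(k)}$ exactly when $\chi_k\mid\pi$. That solution is unique and has degree below $h$. The space is thus isomorphic to the multiples of $\Omega$ of degree below $ch$. Its dimension is $\max(ch-\omega,0)$.

*Base case, item 4.* For items 4 and 5 we may assume $ch>\omega$, since otherwise the whole space is zero. Then $c\ge1$, and $\tau$ can avoid $i$.

With $j_{c-1}=i$, a multiple $\pi$ of degree $ch-1$ gives $\deg v_i=h-1$, and hence $\deg y_i=m$. With $j_0=i$, the choice $\pi=\Omega$ gives $v_i(0)\ne0$. Then $y_i(0)\ne0$ for a suitable $a_{ii}(0)$, a coefficient that occurs in none of the equations. Each additional condition therefore lowers the dimension by one for some $A$.

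*Base case, item 5.* Repeat the construction with $i$ moved from $X$ to $Y$. Keep $\Omega$ and $\omega$ as before, and place the $n$ roots of $\chi_i$ to the right of those of $\Omega$. An element of the space is now determined by a polynomial $\pi$ of degree below $(c-1)h$. This polynomial vanishes at the roots of $\Omega$ and takes the constant value $y_i$ at the roots of $\chi_i$.

Every nonzero such $\pi$ has degree at least $\omega+n-1$. If $\omega\ge1$, this holds because $\pi$ is nonconstant and Rolle's theorem gives its derivative at least $(\omega-1)+(n-1)$ zeros. If $\omega=0$, then $n=1$ because $\rho(i)\in Z$, and the claim is trivial. The dimension is therefore at most

$$
\max\big((c-1)h-\omega-n+1,\,0\big)=\max(ch-\omega-m,\,0).
$$

*Induction step.* Take $k\notin W$ with $\mu_k\ge1$. If $\mu_k\ge h_k$, divisibility forces $v_k=0$, and we move $k$ into $W$ without changing $t$.

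Otherwise, omit one root of $d_k$. By induction, the resulting larger space has dimension $\max(t+1,0)$, so we may assume $t\ge0$. Its subspace $v_k=0$ has dimension $\max(t+\mu_k-h_k,0)\le t$, also by induction. Some element of the larger space thus has $v_k\ne0$. All but finitely many values of the omitted root then lower the dimension to $t$. ∎

**Lemma 13 (Admissibility).** For almost every $A$, the following holds. For every controlled node $i$ and every $d_i$ of degree $m_i$ with $d_i(0)=1$, almost every choice of the remaining coefficients gives an admissible candidate.

*Proof.* Fix $i$, $j\in\mathcal J_i$, and $\rho=\rho(i)$. For almost every $A$, there are no $\lambda\in\mathbb C$ and nonzero complex row $z$ with either of these properties:

- (a) $z_\rho=0$ and $zA(\lambda)=0$.
- (b) $z_\rho=z_i=0$ and $zA(\lambda)$ vanishes outside position $j$.

Indeed, for fixed $\lambda$ and $z\ne0$, the map $A\mapsto zA(\lambda)$ on complex symmetric coefficients is onto $\mathbb C^L$. So (a) and (b) impose $L$ and $L-1$ independent linear conditions on $A$. The pairs $(\lambda,z)$, up to scaling of $z$, have dimensions $L-1$ and $L-2$, respectively. The exceptional $A$ thus lie in a proper algebraic subset. We may also assume that $\det A(0)\ne0$ and that $A^{-1}B$ has no zero row.

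By (a), $\Pi=[A\ B]$ has full row rank everywhere. We close the loops one at a time, beginning with node $i$. At node $k$, choose $j\in\mathcal J_k$ and replace the row $\xi=[A_k\ B_k]$ of $\Pi$ by $d_k\xi-g\eta$, where $\eta=[\mathbf e_j\ 0]$ and $g\ne0$ is a constant.

Row $j$ of the current transfer matrix is nonzero, so $\eta$ is not in the rational row space of $\Pi$. Hence $\eta$ and the rows of $\Pi$ are independent outside a finite set $\Sigma\subset\mathbb C$. The replacement preserves the rank outside $\Sigma$.

At $\lambda\in\Sigma$, it loses rank for at most one $g$, unless $d_k(\lambda)=0$ and $\eta$ lies in the span of the other rows. At the first step, (b) excludes the latter. At later steps, we choose $d_k$ without roots in $\Sigma$. All but finitely many $g$ also keep every row of the transfer matrix nonzero, since these rows are rational in $g$ and nonzero at $g=0$.

We obtain one completion satisfying Condition (4). For it, some real linear combination of the maximal minors of $[P\ Q]$ has no root in common with $\det P$. The degree of $\det P$ is $nL+\sum_km_k$ for every candidate. The resultant of the two polynomials is therefore a nonzero polynomial in the remaining coefficients, and Condition (4) holds almost everywhere. So does $\det P(0)\ne0$, because it holds at $N=0$. ∎

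*Proof of Theorem 2.* Write $m=m_i$. An exchange preserves the degrees and Condition (4) of Definition 5, so Lemma 4 keeps models in $\mathcal M$.

*Statement (1).* Lemma 12(1) gives $\dim\mathcal K_i\ge m+1$ for every model. Apply Lemmas 10 and 4.

*Sufficiency in statements (2) and (3).* By Proposition 6, it is enough to exclude nonzero solutions of (1). Nodes with $m_i<n$ have no nonzero relations. If $i\in\mathcal R$, then $v_i=0$ and $\deg y_i<m$, so (1) forces $y_i=0$. When $\nu_i\le m$, Lemma 12(2) gives $v=0$ almost everywhere.

Now let $i\notin\mathcal R$ and $\nu_i<m$. Fix all parameters except $(d_i,N_i)$, outside a null set. If $\delta=0$, then $v=0$ by Lemma 12(5). If $\delta\ne0$, then (1) says that $d_i=\Psi(v/\delta,\delta)$, where

$$
\Psi:\mathcal K_i\times\mathbb R\to\mathbb R[x]_{\le m},\qquad \Psi(v,\delta)=y_i+\delta v_i .
$$

The domain has dimension at most $m$ and the target has dimension $m+1$. The image is thus a null cone, and it meets the hyperplane $d_i(0)=1$ in a null set. Fubini's theorem proves that (4) is sufficient.

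For equal orders, every relation vanishes at the other controlled nodes. The spaces in Lemma 12 then depend only on $A$. Under (5), the spaces in item 1 for $i\notin\mathcal R$ and item 2 for $i\in\mathcal R$ are zero for almost every $A$. This proves that (5) is sufficient.

*Reduction to candidates.* Call an admissible candidate *exchangeable* if (1) has a solution with $v\ne0$ and $d'(0)\det A'(0)\ne0$. The substitution $x\mapsto x/\ell$, for a positive integer $\ell$, is an invertible linear change of the coefficients. It preserves admissibility, relations, and (1), and it multiplies all roots by $\ell$.

For large $\ell$, it therefore turns an admissible candidate into a member of $\mathcal M$. By Lemma 4, it turns an exchangeable candidate into a member that is not identifiable. Since there are countably many $\ell$, a set of candidates of positive measure yields a set of such models of positive measure. The same holds when only $A$ is measured.

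In particular, $\mathcal M$ has positive measure by Lemma 13. Statement (1) thus settles necessity whenever $\nu_i>m$. Two cases remain, both with $i\notin\mathcal R$.

*Necessity in statement (2).* Let $\nu_i=m$, and fix all parameters except $(d_i,N_i)$, outside a null set. By Lemma 12(1) and (5), $v\mapsto y_i$ maps $\mathcal K_i$ bijectively onto a hyperplane that does not contain the polynomial $1$. By Lemma 12(3), $v\mapsto v_i$ has rank $h$, so some relation has $v_i=1$. At this relation and $\delta=0$, the derivative of $\Psi$ is invertible. Its Jacobian is therefore a nonzero polynomial.

Consider the pairs $(v,\delta)$ at which the Jacobian is nonzero and

$$
\delta\; y_i(0)\,\big(y_i(0)+\delta v_i(0)\big)\,\det\!\big(A(0)+\delta\mathbf e_i^\top\mathbf e_i\big)\ne0. \tag{10}
$$

By Lemma 12(4), they form a nonempty open set, which is invariant under nonzero scaling of $v$. Its image under $\Psi$ is an open cone that meets $d_i(0)=1$ in a nonempty open set. For $d_i=\Psi(v,\delta)$, the pair $(\delta v,\delta)$ solves (1), with $d'=y_i$. Almost all candidates are admissible, so the exchangeable ones have positive measure.

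*Necessity in statement (3).* Let the orders be equal and $\nu_i>0$. For almost every $A$, both subspaces in Lemma 12(4) are proper. Hence some relation has $\deg y_i=m$ and $y_i(0)\ne0$. Choose a small $\delta\ne0$, so that (10) holds, and scale $v$ so that $d_i=\Psi(v,\delta)$ satisfies $d_i(0)=1$. Then $\deg d_i=m$.

Lemma 13 completes $(A,d_i)$ to an admissible candidate. Since $\mathcal K_i$ does not depend on the controllers, this candidate is exchangeable. The reduction above now gives a set of matrices $A$ of positive measure, each belonging to a model that is not identifiable. ∎

## Appendix D. Proof of Proposition 9

Exclude the null sets on which the conditions of Proposition 6 or the generic dimensions of Lemma 12 fail. For equal orders, these sets depend only on $A$.

Step 1 is correct by Lemma 11(1). In Step 2, (8) gives $p_k=d'a_{ik}+y_k$ with $\deg y_k<\deg d'$, so each quotient is correct. As in Appendix B, every coupling is known when it is needed, and all are known after Step 2.

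In Step 3, the additional equations make $v$ a relation, with $y_i=0$ if $i\in\mathcal R$. If $m_i<n$, then $v=0$ by its degree. Otherwise $v=0$ by (5) and Lemma 12(1) and (2). Hence $p/d'=\Upsilon_i$, which gives the true $a_{ii}$ and $G_i$. ∎

## References

[1] E.M.M. Kivits and P.M.J. Van den Hof. Modelling and identification of diffusively coupled linear networks with additional directed links. arXiv:2604.14960, 2026.

[2] E.M.M. Kivits and P.M.J. Van den Hof. Identification of diffusively coupled linear networks through structured polynomial models. *IEEE Transactions on Automatic Control*, 68(6):3513–3528, 2023.

[3] E.M.M. Kivits and P.M.J. Van den Hof. Identifiability of diffusively coupled linear networks with partial instrumentation. *IFAC-PapersOnLine*, 56(2):2395–2400, 2023.

[4] H.H.M. Weerts, P.M.J. Van den Hof, and A.G. Dankers. Identifiability of linear dynamic networks. *Automatica*, 89:247–258, 2018.

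[5] J.M. Hendrickx, M. Gevers, and A.S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64(6):2240–2253, 2019.

[6] A. Hansson. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228, 2026.

[7] T. Söderström, I. Gustavsson, and L. Ljung. Identifiability conditions for linear systems operating in closed loop. *International Journal of Control*, 21(2):243–255, 1975.

[8] A.S. Bazanella, M. Gevers, and L. Mišković. Closed-loop identification of MIMO systems: a new look at identifiability and experiment design. *European Journal of Control*, 16(3):228–239, 2010.

[9] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[10] E.J. Hannan and M. Deistler. *The Statistical Theory of Linear Systems*. SIAM, 2012.

[11] G.D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control*, 13(3):493–520, 1975.

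[12] E.Y. Chow and A.S. Willsky. Analytical redundancy and the design of robust failure detection systems. *IEEE Transactions on Automatic Control*, 29(7):603–614, 1984.

[13] P. Van Dooren and F.M. Dopico. Robustness and perturbations of minimal bases. *Linear Algebra and its Applications*, 542:246–281, 2018.

[14] D. Youla. On the factorization of rational matrices. *IRE Transactions on Information Theory*, 7(3):172–189, 1961.
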